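\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{definition}{{\sc Definition}}
\newtheorem{example}{{\sc Example}}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{{\bf When Can a Voter Avoid Surprise?\\ A Square-Root Threshold for Mixing Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Dey, Kothari and Nath, a voter forecasts an election by reweighting her friends' ballots, and she can be surprised if her weights are wrong. We ask whether she can work out suitable weights herself. We let her see which of her friends know each other and how many friends each of them has. She has no model of how friendships form.

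Suppose that the network is \emph{mixing}: any two large groups are linked at a rate that is at least a constant fraction of the largest connection probability. Edges are independent given the ballots, and deterministic dense graphs are allowed. We show that if the average degree is at least $n^{1/2-o(1)}$, then all but an arbitrarily small fraction of the $n$ voters can foresee the winner of any election with a constant margin, under any voting rule based on vote shares. The exponent is exact. For every $\gamma>0$ there is a constant margin at which, with degrees of order $n^{1/2-\gamma}$, every forecasting method is almost as bad as a coin toss on some block model. We also show that neither of the two observations can be dropped. For block models with large blocks, comparable connection probabilities and degrees much larger than $\sqrt{n\log n}$, a parameter-free convex program works for all voters at once.
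\end{abstract}

\section{Introduction}

A voter's friends are a biased sample of the electorate. \citet{DKN} use this to explain why elections surprise people. Their voter divides the number of her friends in each preference class by her estimate of the probability of befriending a member of that class, and applies the voting rule to the result. For two candidates, they determine how wrong the estimates must be to produce the wrong winner.

Their theory takes the estimates as given, and good estimates look hard to obtain. Friendship depends on location, age and work as well as on preferences, and a voter may not know which traits matter. Any evidence she could use to measure her bias also comes from the biased sample. We therefore ask:
\begin{quote}
{\em ``Can a voter who does not know how friendships form correct her bias from inside her own neighborhood?''}
\end{quote}
We give her two things that online social networks commonly display: her mutual friends with each friend, and each friend's total number of friends. These let her test a proposed weighting. If the weighted friends represent the population, then the weighted number of her mutual friends with $y$ should match the degree of $y$.

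\begin{example}[Weights from mutual friends]
Let $60\%$ of $n$ voters be red and the rest blue. Two voters are friends with probability $0.8$ if they have the same color and $0.2$ otherwise. Ignoring fluctuations, a blue voter has $0.32n$ blue friends and $0.12n$ red friends, so counting them gives the wrong winner. Her blue friends have degree $0.44n$ and her red friends $0.56n$. She chooses weights $g_B,g_R$ so that no weighted count of mutual friends exceeds the corresponding degree:
\[
0.256\,g_B+0.024\,g_R\le 0.44,\qquad 0.064\,g_B+0.096\,g_R\le 0.56 .
\]
The product of all her friends' weights is then largest at $g_B=1.25$ and $g_R=5$. These are the reciprocals of the connection probabilities, and they give the true tally.
\end{example}

The test alone need not determine the weights, since many weightings can reproduce the degrees. We show that maximizing the product selects a correct one in considerable generality.

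\subsection{Our Approach and Results}

We fix the ballots arbitrarily and then draw each edge independently, with an unknown probability of at most $\rho$. The number of candidates and the margin of the election are constants.

Our first result (Theorem~\ref{thm:simple}) analyzes the program in the example. It assumes that all connection probabilities are of order $\rho$ and that enough people make friends in nearly the same way as the voter. She need not know who they are. In a block model with hidden blocks of linear size and $n\rho^2/\log n\to\infty$, it follows that with high probability nobody is surprised.

Our main result (Theorem~\ref{thm:main}) needs no blocks, smoothness or rank condition. It assumes only that the network is mixing. For every accuracy there is a $\gamma>0$ such that, in sufficiently mixing networks with $\rho\ge n^{-1/2-\gamma}$, most voters can estimate the vote shares to that accuracy. At $\rho=1$ this covers every deterministic mixing graph with every assignment of ballots. At the other end of the range, a voter has no mutual friend at all with almost every one of her friends. The proof combines a regularity argument with counts of small trees among her friends.

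Theorem~\ref{thm:lower} is the converse. For every $\gamma>0$ there is a constant margin at which, for $\rho\le n^{-1/2-\gamma}$, every method leaves almost half the voters surprised in some two-candidate election. This holds even if all connection probabilities are within one percent of each other. Thus, when the probabilities are comparable, surprise can be avoided at all constant margins if and only if degrees are at least $n^{1/2-o(1)}$ (Corollary~\ref{cor:threshold}). Finally, Theorem~\ref{thm:both} shows that the main result fails without the mutual friends, and also without the degrees.

\section{Related Work}

The closest work is that of \citet{DKN}, whose guarantee requires the voter to start with sufficiently accurate connection probabilities. \citet{MN} remove surprise in a two-class model by adding an influential and sufficiently unbiased media source. Our voter has neither. Work on the \emph{majority illusion} \citep{LYW} asks when unweighted neighborhoods mislead \citep{VCDG} and how to alter the network so that they do not \citep{DDNRV}. We keep the network and change the inference. In social sampling \citep{DKS} and neighborhood expectation polling \citep{NK}, a pollster combines reports from many respondents, whereas we require accuracy from a single neighborhood.

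\citet{HWT} also study what one individual can learn. Their observer sees every edge incident to a friend, which is more than ours sees, and her goal is to recover communities. They assume a block model, possibly degree-corrected, with a fixed number of blocks and a nonsingular connection matrix, and they need at least $\rho\gg n^{-1/2}$. We know of no earlier guarantee for a single observer in arbitrary mixing networks, and of no earlier determination of the degree threshold for this task.

Several of our tools are established. Weighting a sample to match known totals is calibration \citep{DS}. Maximizing the product of the weights is familiar from empirical likelihood \citep{CS} and proportional fairness \citep{KMT}. \citet{HW} showed that such weights are consistent if any one of several proposed selection models is correct. Theorem~\ref{thm:simple} uses this mechanism, with each friend's adjacency row as a very noisy proposed model. Our regularity argument adapts those of \citet{FK} and \citet{AFKS}. For the connection between message passing and tree densities, see \citet{BLHVM}. Pairing polynomial approximation with moment matching is a standard method in functional estimation \citep{LNS,WY}.

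\section{Model}

Let $N=\{1,\dots,n\}$ be the voters and $C$ the set of rankings of a fixed number of candidates. Each voter has a fixed ballot in $C$. The \emph{profile} $\pi$ is the vector of shares of the ballots. A \emph{voting rule} $r$ maps probability vectors on $C$ to candidates. The election has \emph{margin} $\eps$ if $r(\pi')=r(\pi)$ whenever $\|\pi'-\pi\|_1\le\eps$. With two candidates $a_1,a_2$ we use majority rule, so a lead of more than $\eps n$ votes gives margin $\eps$.

Voters $u$ and $v$ are friends with probability $p_{uv}=\rho W(u,v)$, independently over pairs. Here $0<\rho\le1$, and $W$ is a symmetric matrix with entries in $[0,1]$ and zero diagonal. It may depend on the ballots in any way. We write $A$ for the adjacency matrix and $F_v$ for the set of friends of $v$. The model of \citet{DKN}, conditioned on the ballots, is the case where $W(u,v)$ depends only on the two ballots. A deterministic graph is the case $\rho=1$, $W=A$.

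\begin{definition}[Mixing]
The matrix $W$ is $(\delta,\eta)$-\emph{mixing} if its average over $S\times S'$ is at least $\delta$ for all $S,S'\subseteq N$ with $|S|,|S'|\ge\eta n$.
\end{definition}

The expected average degree then lies between $\delta\rho n$ and $\rho n$. If all off-diagonal entries are at least $\delta$, then $W$ is $(\delta/2,\eta)$-mixing as soon as $n\ge2/\eta$.

\smallskip\noindent{\bf What a voter sees:}
The \emph{view} of $v$ consists of her own ballot and the graph induced on $F_v$, with each friend marked by his ballot and his degree in the whole network. Names are not part of the view. A \emph{perception rule} is a possibly randomized map from views to candidates. It may depend on $n$, $\rho$ and $r$, but not otherwise on the election. We show after Corollary~\ref{cor:surprise} that knowledge of $\rho$ is unnecessary.

\begin{definition}[Average surprise]
A voter is \emph{surprised} if her perception rule outputs a candidate other than $r(\pi)$. The \emph{average surprise} is the expected fraction of surprised voters.
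\end{definition}

\section{Theoretical Results}

We begin with the rule from the example. Voter $v$ chooses positive weights by solving
\begin{equation}\label{eq:program}
\text{maximize }\sum_{z\in F_v}\log g(z)\qquad\text{subject to}\qquad\sum_{z\in F_v}A_{yz}\,g(z)\le\deg(y)\quad\text{for all }y\in F_v .
\end{equation}

\begin{theorem}[Voters with look-alikes]\label{thm:simple}
For every $\delta\in(0,1)$ there is a $c>0$ with the following property. Suppose $p_{uz}\in[\delta\rho,\rho]$ for all $u\ne z$. Let $v$ be a voter, and let $X\subseteq N\setminus\{v\}$ be a set of at least $\tau n>0$ voters such that $|p_{yz}-p_{vz}|\le\theta\rho$ for all $y\in X$ and $z\notin\{v,y\}$, where $\theta\ge0$. Put
\[
\xi=\sqrt{\frac{\log n}{n\rho^2}},\qquad \Delta=\theta+\frac{\xi}{\sqrt\tau}+\sqrt\xi .
\]
If $\Delta\le c$, then for each $S\subseteq N$, with probability at least $1-n^{-2}$, program~\eqref{eq:program} has a unique solution $g$ and
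\[
\Big|\sum_{z\in F_v\cap S}g(z)-|S|\Big|\le\frac{\Delta n}{c}.
\]
\end{theorem}

\begin{proof}
Implied constants depend only on $\delta$. Taking $c$ small makes both $n$ and $\tau n\rho^2/\log n$ large. Put $d=|F_v|$, $X'=X\cap F_v$, $h(z)=1/p_{vz}$ and $\zeta=\theta+\xi/\sqrt\tau$. By Chernoff--Hoeffding bounds and a union bound, the following hold together with probability at least $1-n^{-2}$.
\begin{enumerate}
\item[(i)] $d\le2n\rho$, $\ |X'|\ge\delta\tau n\rho/2$, and $\sum_{z\in F_v\cap S}h(z)=|S|+O(\xi n)$.
\item[(ii)] $\sum_{z\in F_v}A_{yz}h(z)=(1+O(\xi))\deg(y)$ for every $y\ne v$.
\item[(iii)] $b(z):=h(z)\,|X'|^{-1}\sum_{y\in X'}A_{yz}=1+O(\zeta)$ for every $z\in F_v$.
\end{enumerate}
For (ii), the variables $A_{yz}A_{vz}/p_{vz}$ with $z\notin\{v,y\}$ are independent and lie in $[0,1/(\delta\rho)]$. Their sum has mean $\E\deg(y)-p_{yv}=\Theta(n\rho)$. For (iii), condition on $F_v$. The sum of the $A_{yz}$ then has mean $|X'|p_{vz}(1+O(\theta+1/|X'|))=\Omega(\tau n\rho^2)$.

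Assume (i)--(iii). For small $c$ we have $1/2\le b\le2$. In particular every variable occurs in some constraint, so the feasible set is bounded and the strictly concave objective has a unique maximizer $g$. Put $x=g/h$ and $\kappa=d^{-1}\sum|x-1|$, where all sums are now over $F_v$.

Averaging the constraints over $y\in X'$ and using (ii) gives $\sum bx\le(1+O(\xi))\sum b$. Hence $\sum x=O(d)$, and
\[
\sum(x-1)=\sum b(x-1)+\sum(1-b)(x-1)\le O(\xi+\zeta\kappa)\,d .
\]
By (ii), some vector $h'=h/(1+O(\xi))$ is feasible. The first-order condition $\sum(h'-g)/g\le0$ gives $\sum(1/x-1)\le O(\xi)d$. We add these two bounds and apply Cauchy--Schwarz:
\[
\kappa^2d^2\le\Big(\sum x\Big)\sum\frac{(x-1)^2}{x}=\Big(\sum x\Big)\sum\Big(x+\frac1x-2\Big)\le O(\xi+\zeta\kappa)\,d^2 .
\]
Thus $\kappa=O(\sqrt\xi+\zeta)=O(\Delta)$, and $\sum|g-h|\le\kappa d/(\delta\rho)=O(\Delta n)$. Together with (i), this proves the theorem.
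\end{proof}

In a block model with comparable probabilities and blocks of linear size, take $X$ to be the rest of the voter's block and $\theta=0$. Suppose $n\rho^2/\log n\to\infty$. A union bound over voters and ballots shows that, with high probability, every voter's normalized weighted tally is within $o(1)$ of $\pi$. At a constant margin, nobody is then surprised. The blocks may be hidden, and their connection matrix may be singular.

\subsection{Arbitrary Mixing Networks}

In a general network a voter need not have any look-alike in the above sense. Moreover, when $n\rho^2\to0$, most variables of~\eqref{eq:program} occur in no constraint. The next theorem overcomes both difficulties. We write $\avg_z$ for the uniform average over $z\in N$, and reserve $\E$ for the random edges.

\begin{theorem}[Weights without a model]\label{thm:main}
For all $\delta,\eps\in(0,1)$ there are $\eta,\gamma>0$, an integer $n_0$, and a rule that computes real weights $(\omega_v(z))_{z\in F_v}$ from $n$, $\rho$, the graph induced on $F_v$ and the degrees of its vertices, such that the following holds. If $n\ge n_0$, $\rho\ge n^{-1/2-\gamma}$ and $W$ is $(\delta,\eta)$-mixing, then for every $S\subseteq N$,
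\[
\avg_v\E\,\Big|\frac1n\sum_{z\in F_v\cap S}\omega_v(z)-\frac{|S|}{n}\Big|\le\eps .
\]
\end{theorem}

\noindent{\em Brief sketch of the proof:}
We first study a noise-free version of~\eqref{eq:program}, with the constraints replaced by a penalty. Its solution is close to any weighting that nearly reproduces the degrees and whose reciprocal is nearly a combination of the friends' rows (Lemma~\ref{lem:stable}). Regular partitions supply such a weighting for most penalties in a fixed, rapidly growing list, so the voter averages over the list (Lemmas~\ref{lem:regular} and~\ref{lem:ideal}). We then approximate this average by a combination of tree densities (Lemma~\ref{lem:trees}), which she can estimate even when mutual friends are rare (Lemma~\ref{lem:count}).

\smallskip
Put $K=1/\delta$ and $D(y)=\avg_zW(y,z)$. For a voter $v$ and functions $f,h$ on $N$, define
\[
\langle f,h\rangle_v=\avg_zW(v,z)f(z)h(z),\qquad (T_vf)(y)=\avg_zW(v,z)W(y,z)f(z).
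\]
The operator $T_v$ is self-adjoint for this form. The associated seminorm satisfies
\begin{equation}\label{eq:norms}
\|T_vf\|_v\le\|T_vf\|_\infty\le\avg_zW(v,z)|f(z)|\le\|f\|_v\le\|f\|_\infty .
\end{equation}
For $\Lambda>0$, let $g_{v,\Lambda}$ be a maximizer over $[1,K]^N$ of
\[
\Phi(g)=\langle\log g,1\rangle_v-\frac\Lambda2\|T_vg-D\|_v^2 .
\]
It is unique on the coordinates with $W(v,z)>0$, and the other coordinates play no role.

\begin{lemma}\label{lem:stable}
For all $h\in[1,K]^N$ and $\lambda\in\mathbb R^N$,
\[
\|g_{v,\Lambda}-h\|_v^2\le4K^2\Big(\Lambda\|T_vh-D\|_v^2+\frac{\|\lambda\|_v^2}{\Lambda}+K^2\|1/h-T_v\lambda\|_v^2\Big).
\]
\end{lemma}

\begin{proof}
We drop the subscripts and put $R=Tg-D$ and $R'=Th-D$. The second derivative of $\log$ is at most $-1/K^2$ on $[1,K]$, so
\[
0\le\Phi(g)-\Phi(h)\le\langle g-h,1/h\rangle-\frac{\|g-h\|^2}{2K^2}-\frac\Lambda2\|R\|^2+\frac\Lambda2\|R'\|^2 .
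\]
By self-adjointness and Young's inequality,
\begin{align*}
\langle g-h,1/h\rangle&=\langle R-R',\lambda\rangle+\langle g-h,1/h-T\lambda\rangle\\
&\le\frac\Lambda2\big(\|R\|^2+\|R'\|^2\big)+\frac{\|\lambda\|^2}{\Lambda}+\frac{\|g-h\|^2}{4K^2}+K^2\|1/h-T\lambda\|^2 .
\end{align*}
Substituting and rearranging gives the claim.
\end{proof}

For a matrix $B$, put $\|B\|_2^2=\avg_{v,z}B(v,z)^2$ and
\[
\|B\|_*=\max_{f:N\to[-1,1]}\avg_v\big|\avg_zB(v,z)f(z)\big|\ \le\ \avg_{v,z}|B(v,z)| .
\]
For a partition $Q$ of $N$, let $W_Q(v,z)$ be the average of $W(y,z)$ over the voters $y$ in the part containing $v$. Thus $W_Q$ is the orthogonal projection of $W$ onto the matrices whose rows agree within each part. Put $U_Q=\max(W_Q,\delta)$. This maximum, and all quotients and constant shifts of matrices, are entrywise.

\begin{lemma}\label{lem:regular}
Let $Q$ have at most $k$ parts, let $\alpha\in(0,1]$, and put $k'=k\,2^{\lceil(K/\alpha)^2\rceil}$. If $W$ is $(\delta,\eta)$-mixing with $\eta\le\alpha/(k'+1)$, then $Q$ has a refinement $Q'$ with at most $k'$ parts such that
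\[
\|U_{Q'}-W_{Q'}\|_2^2\le\alpha\qquad\text{and}\qquad\|W/U_{Q'}-1\|_*\le2\alpha .
\]
\end{lemma}

\begin{proof}
Start with $Q'=Q$. If $\|(W-W_{Q'})/U_{Q'}\|_*>\alpha$, there are signs $s(v)$ and a function $f$ with $|f|\le1$ such that
\[
\avg_{v,z}\ \frac{s(v)f(z)}{U_{Q'}(v,z)}\,\big(W(v,z)-W_{Q'}(v,z)\big)>\alpha .
\]
Split each part according to $s$, obtaining $Q''$. For fixed $z$, the fraction in the display is constant on the parts of $Q''$ and at most $K$ in absolute value. We may therefore replace $W$ by $W_{Q''}$, which gives $\|W_{Q''}-W_{Q'}\|_2>\alpha/K$. By Pythagoras, replacing $Q'$ by $Q''$ increases $\|W_{Q'}\|_2^2\in[0,1]$ by more than $(\alpha/K)^2$. After at most $(K/\alpha)^2$ such steps, we have $\|(W-W_{Q'})/U_{Q'}\|_*\le\alpha$.

Parts smaller than $\eta n$ contain at most $k'\eta n$ voters in total. If $v$ is in any other part, mixing implies that $W_{Q'}(v,z)<\delta$ for fewer than $\eta n$ values of $z$. Hence $U_{Q'}\ne W_{Q'}$ on at most a fraction $(k'+1)\eta\le\alpha$ of the pairs. On those pairs, both $|U_{Q'}-W_{Q'}|$ and $|W_{Q'}/U_{Q'}-1|$ are at most $1$. Both conclusions follow.
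\end{proof}

\begin{lemma}\label{lem:ideal}
For every integer $J\ge1$ there are $\eta,\Lambda_1,\dots,\Lambda_J>0$, depending only on $J$ and $\delta$, with the following property. If $W$ is $(\delta,\eta)$-mixing and $\bar g_v=J^{-1}\sum_jg_{v,\Lambda_j}$, then
\[
\big\|\big(W(v,z)\bar g_v(z)-1\big)_{v,z}\big\|_*\le8K^2/\sqrt J .
\]
\end{lemma}

\begin{proof}
Put $k_0=1$ and, for $j=1,\dots,J$,
\[
\Lambda_j=JK^2k_{j-1},\qquad\alpha_j=\frac1{2K^3J^2k_{j-1}^2},\qquad k_j=k_{j-1}2^{\lceil(K/\alpha_j)^2\rceil}.
\]
Let $\eta=\alpha_J/(k_J+1)$. Start from $Q_0=\{N\}$, and obtain $Q_j$ from $Q_{j-1}$ by Lemma~\ref{lem:regular} with $\alpha=\alpha_j$. Write $W_j=W_{Q_j}$, $U_j=U_{Q_j}$ and $B_j=W/U_j-1$. Then $|B_j|\le K$ and $\|B_j\|_*\le2\alpha_j\le1/J$.

Fix $j$. Let $X$ be the part of the \emph{coarser} partition $Q_{j-1}$ that contains $v$, and let $\mu(X)=|X|/n$. We apply Lemma~\ref{lem:stable} with
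\[
h=h_{v,j}=1/U_j(v,\cdot),\qquad\lambda=h\,\one_X/\mu(X),
\]
and bound the average over $v$ of each of its three terms.

\smallskip\noindent{\bf First term.}
We have $(T_vh-D)(y)=\avg_zB_j(v,z)W(y,z)$. Its absolute value is at most $K$, and for each $y$ the average of that absolute value over $v$ is at most $2\alpha_j$. Hence
\[
\Lambda_j\avg_v\|T_vh-D\|_v^2\le2K\alpha_j\Lambda_j\le1/J .
\]

\noindent{\bf Second term.}
We have $\|\lambda\|_v^2\le K^2/\mu(X)$. The average of $1/\mu(X)$ over $v$ is the number of parts of $Q_{j-1}$. Hence $\avg_v\|\lambda\|_v^2/\Lambda_j\le1/J$.

\smallskip\noindent{\bf Third term.}
Since $W(v,y)h(y)=1+B_j(v,y)$ and $W$ is symmetric,
\[
(T_v\lambda)(z)=W_{j-1}(v,z)+e(v,z),\qquad e(v,z)=\frac{\avg_yB_j(v,y)\one_X(y)W(y,z)}{\mu(X)} .
\]
Here $|e|\le K$. For a fixed $z$ and a fixed part $X$,
\[
\avg_v\one_X(v)|e(v,z)|\le\min\{K\mu(X),\,2\alpha_j/\mu(X)\}\le\sqrt{2K\alpha_j}.
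\]
Summing over the parts gives $\|e\|_2^2\le Kk_{j-1}\sqrt{2K\alpha_j}=1/J$. Now $1/h-T_v\lambda$ is row $v$ of $(U_j-W_j)+(W_j-W_{j-1})-e$. Therefore
\[
\avg_v\|1/h-T_v\lambda\|_v^2\le6/J+3\|W_j-W_{j-1}\|_2^2 .
\]

The partitions are nested, so $\sum_j\|W_j-W_{j-1}\|_2^2\le1$. Lemma~\ref{lem:stable} now yields
\[
\frac1J\sum_j\avg_v\|g_{v,\Lambda_j}-h_{v,j}\|_v^2\le\frac{4K^2(2+9K^2)}{J}\le\frac{44K^4}{J}.
\]
The matrix in the statement is the average over $j$ of $B_j(v,z)+W(v,z)(g_{v,\Lambda_j}-h_{v,j})(z)$. By~\eqref{eq:norms} and Cauchy--Schwarz, its norm is at most $1/J+\sqrt{44K^4/J}\le8K^2/\sqrt J$.
\end{proof}

The partitions occur only in the analysis. For a deterministic graph, $v$ can compute $\bar g_v$ on $F_v$ from her view by solving $J$ convex programs, so that case is already proved. For a random graph she does not see $W$, and we need two more steps.

Let $\Gamma$ be a tree on $\{1,\dots,t\}$ with root $1$, and let $b_1,\dots,b_t\ge0$ be integers. The corresponding \emph{tree monomial} is
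\[
H_v(z_1)=\avg_{z_2,\dots,z_t}\ \prod_{i=2}^tW(v,z_i)\prod_{ij\in\Gamma}W(z_i,z_j)\prod_{i=1}^tD(z_i)^{b_i}.
\]
A \emph{tree polynomial} is a finite linear combination of tree monomials whose coefficients do not depend on $n$, $W$ or $v$.

\begin{lemma}\label{lem:trees}
For all $\Lambda,\eps>0$ there is a tree polynomial $H$, depending only on $\Lambda$, $\eps$ and $\delta$, such that $\|H_v-g_{v,\Lambda}\|_v\le\eps$ for all $n$, $W$ and $v$.
\end{lemma}

\begin{proof}
Put $s=1/(1+\Lambda)$. Consider the projected gradient step
\[
\Psi(g)=\operatorname{clip}\big(g+s\,[\,1/g-\Lambda T_v(T_vg-D)\,]\big),
\]
where $\operatorname{clip}$ truncates each coordinate to $[1,K]$. On the coordinates with $W(v,z)>0$, the form $\langle\cdot,\cdot\rangle_v$ is an inner product, and $g_{v,\Lambda}$ is a fixed point of $\Psi$ by optimality. The map inside $\operatorname{clip}$ has derivative $I-s(\operatorname{diag}(g^{-2})+\Lambda T_v^2)$. Throughout the box, this operator is self-adjoint with spectrum in $[0,1-s/K^2]$. Since $\operatorname{clip}$ is $1$-Lipschitz,
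\[
\|\Psi^i(1)-g_{v,\Lambda}\|_v\le K(1-s/K^2)^i .
\]
Fix $i$ so that the right side is at most $\eps/2$.

Tree polynomials include $D$ and the constants. They are closed under products, which identify the roots, and under $T_v$, which attaches a new root. Each is bounded uniformly in $(n,W,v,z)$. Consider their uniform limits, as functions of $(n,W,v,z)$. These are bounded, and they are closed under sums, products and, by~\eqref{eq:norms}, under $T_v$. By the Weierstrass approximation theorem they are also closed under composition with continuous real functions, such as $\operatorname{clip}$ and $x\mapsto1/\max(x,1)$. By induction, $\Psi^i(1)$ is such a limit. Choose $H$ uniformly within $\eps/2$ of it.
\end{proof}

Put $\hat D(y)=\min\{1,\deg(y)/(n\rho)\}$. For a tree monomial $H$ and a friend $z_1\in F_v$, define
\begin{equation}\label{eq:weights}
\omega_v^H(z_1)=\frac1{n^{t-1}\rho^{2t-1}}\sum_{z_2,\dots,z_t}\ \prod_{ij\in\Gamma}A_{z_iz_j}\prod_{i=1}^t\hat D(z_i)^{b_i},
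\end{equation}
where the sum is over friends of $v$ such that $z_1,\dots,z_t$ are distinct. Extend this linearly to tree polynomials. The voter can compute these weights from her view.

\begin{lemma}\label{lem:count}
Let $H$ be a tree monomial on $t$ vertices. Uniformly in $W$, $v$, $S\subseteq N$ and $\rho\ge n^{-1/2-1/(8t)}$,
\[
\E\,\Big|\frac1n\sum_{z\in F_v\cap S}\omega_v^H(z)-\langle H_v,\one_S\rangle_v\Big|=O(n^{-1/8}).
\]
\end{lemma}

\begin{proof}
Let $Y$ be the first quantity inside the absolute value, with $D$ in place of $\hat D$. Then $n^t\rho^{2t-1}Y$ is a sum over tuples of $t$ distinct voters other than $v$. Each summand is a deterministic coefficient in $[0,1]$ times the indicator that $2t-1$ distinct edges are present: $t$ edges at $v$, and $t-1$ tree edges. Thus $\E Y$ differs from $\langle H_v,\one_S\rangle_v$ only through tuples with a repeated entry, and hence by at most $t^2/n$.

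Summands with disjoint tuples are independent. There are $O(n^{2t-s})$ pairs of tuples that share exactly $s\ge1$ voters. Such a pair shares $s$ edges at $v$ and at most $s-1$ tree edges, so all its edges are present with probability at most $\rho^{2(2t-1)-(2s-1)}$. Hence
\[
\operatorname{Var}Y=O\Big(\sum_{s=1}^t\frac1{n^s\rho^{2s-1}}\Big)=O(n^{-1/4}),
\]
because $n^s\rho^{2s-1}\ge n^{1/2-(2s-1)/(8t)}\ge n^{1/4}$.

It remains to restore $\hat D$. We have $\E\deg(y)=n\rho D(y)$ and $n\rho\ge n^{3/8}$. By Bernstein's inequality, $\|\hat D-D\|_\infty\le n^{-1/8}$ except with probability at most $2n\exp(-n^{1/8}/3)$. When this bound holds, the change in $Y$ is at most $n^{-1/8}Y_0\sum_ib_i$, where $Y_0$ is $Y$ with all coefficients set to $1$. Note that $\E Y_0\le1$. When the bound fails, the change is at most $\rho^{1-2t}\le n^{2t}$. The expected change is therefore $O(n^{-1/8})$.
\end{proof}

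\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $J$ with $8K^2/\sqrt J\le\eps/3$, and take $\eta$ and $\bar g_v$ from Lemma~\ref{lem:ideal}. Then for every $S$,
\[
\avg_v\big|\langle\bar g_v,\one_S\rangle_v-|S|/n\big|\le\eps/3 .
\]
Applying Lemma~\ref{lem:trees} to each $\Lambda_j$ and averaging gives a tree polynomial $H$ with $\|H_v-\bar g_v\|_v\le\eps/3$. In particular $|\langle H_v-\bar g_v,\one_S\rangle_v|\le\eps/3$. Let $t$ be the size of its largest tree, and put $\gamma=1/(8t)$ and $\omega_v=\omega_v^H$. By Lemma~\ref{lem:count}, the remaining error is at most $\eps/3$ for large $n$.
\end{proof}

\begin{corollary}\label{cor:surprise}
Fix the number of candidates and $\delta,\eps\in(0,1)$. There are $\eta,\gamma>0$ and a perception rule such that the following holds for all large $n$. If $\rho\ge n^{-1/2-\gamma}$ and $W$ is $(\delta,\eta)$-mixing, then every election with margin $\eps$, under any voting rule, has average surprise at most $\eps$.
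\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, with accuracy $\eps^2/(2|C|)$, to the set of voters casting each ballot. Let $\hat\pi^v$ be a probability vector nearest in $\ell_1$ to the estimated shares. This step at most doubles the error, so $\avg_v\E\|\hat\pi^v-\pi\|_1\le\eps^2$. The voter predicts $r(\hat\pi^v)$, and Markov's inequality finishes the proof.
\end{proof}

\noindent{\bf Discussion:}
The corollary remains true if $\rho$ is unknown. The voter rounds $2\deg(v)/(\delta n)$ up to a power of two, caps it at $1$, and uses the result $\rho'$ in place of $\rho$. (An isolated voter guesses.) By mixing, all but $\eta n$ voters have $D(v)\ge\delta$, and each of these obtains $\rho'\in[\rho,8\rho/\delta]$ with probability $1-o(1)$. This interval contains at most $4+\log_2(1/\delta)$ possible values. For each of them the matrix $\rho W/\rho'$ is $(\delta^2/8,\eta)$-mixing. It now suffices to apply the corollary with $\delta^2/8$ and a smaller $\eps$, decrease $\eta$ if necessary, and take a union bound over the values.

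\subsection{Sparser Networks}

We next show that no single $\gamma>0$ works for all margins.

\begin{theorem}[Unavoidable surprise]\label{thm:lower}
For all $\delta\in(0,1)$ and $\gamma,\beta>0$ there is an $\eps>0$ such that the following holds for all large $n$ and all $\rho\le n^{-1/2-\gamma}$. For every perception rule there is a two-candidate election with margin $\eps$ and average surprise at least $1/2-\beta$. Its network is a block model with $O(1+1/\gamma)$ blocks and all connection probabilities in $[\delta\rho,\rho]$.
\end{theorem}

\noindent{\em Brief sketch of the proof:}
Most voters belong to an evenly divided core, and a small periphery decides the election. Each peripheral voter has a hidden number that controls how visible he is to the core. His ties within the periphery compensate for it, so his degree does not reveal it. The tally depends on the mean of the reciprocal of visibility, whereas a sparse view essentially reveals only finitely many moments of visibility.

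\begin{proof}
We may assume $\gamma\le1/4$. Choose a positive integer $L\ge1/\beta$, and put
\[
q=\lceil3/\gamma\rceil,\qquad w=\frac{1+\delta}{2},\qquad\bar t=\frac{1-\delta}{4L}.
\]
Implied constants may depend on these parameters.

\smallskip\noindent{\bf The network.}
Fix a \emph{periphery} of $\lfloor n/(L+1)\rfloor$ voters, and call the rest the \emph{core}. Put $\ell_u=1$ on the core and $\ell_u=-L$ on the periphery, so that $0\le\sum_u\ell_u\le L$. Each voter has a hidden number $t_u\in[0,\bar t\,]$, which is zero on the core. For $u\ne z$, set
\[
W(u,z)=w+\ell_ut_z+\ell_zt_u\in[\delta,1].
\]

\noindent{\bf Two scenarios.}
For $j\in\{0,1\}$, let $\nu_j$ be the probability measure with mass $2^{1-q}\binom qi$ at $i\bar t/q$, for each $0\le i\le q$ with $i\equiv j\pmod 2$. The $q$-th finite difference annihilates polynomials of degree less than $q$, so $\nu_0$ and $\nu_1$ have the same moments of those orders. However, the numbers $I_j=\int(w+t)^{-1}d\nu_j(t)$ differ:
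\[
I_0-I_1=2^{1-q}\int_0^\infty e^{-wx}\big(1-e^{-\bar tx/q}\big)^q\,dx>0 .
\]
Each peripheral voter independently draws a pair $(j,t)$ with probability
\[
\frac{\nu_j(\{t\})}{(w+t)(I_0+I_1)},
\]
and takes $t$ as his hidden number. In scenario~1 he votes for $a_1$ exactly when $j=0$. In scenario~2 he votes for $a_1$ exactly when $j=1$. The core ballots are fixed, split as evenly as possible, and the same in both scenarios. By the law of large numbers, with probability $1-o(1)$ candidate $a_i$ wins scenario $i$ with margin
\[
\eps=\frac{I_0-I_1}{2(L+1)(I_0+I_1)} .
\]

\noindent{\bf The view of a core voter.}
Fix $v$ in the core. We claim that the two distributions of her view are at total variation distance $o(1)$.

Let $Z$ record $F_v$, the ballots of her friends, and the hidden numbers of her non-friends. A peripheral voter draws $(j,t)$ and befriends $v$ with probability $\rho\,\nu_j(\{t\})/(I_0+I_1)$. The sum of this probability over $t$ does not depend on $j$. Hence $Z$ has the same distribution in both scenarios. Given $Z$, the hidden numbers of her peripheral friends are independent. Each has distribution $\nu_0$ or $\nu_1$, and changing the scenario exchanges the two.

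With probability $1-o(1)$ we have $|F_v|\le\sqrt n$, by Markov's inequality. Fix such a $Z$, and exchange the distributions one friend at a time. It suffices to show that each exchange moves the distribution of the view by $O(n^{-2})$.

Consider the exchange at $z$, and condition on all other hidden numbers. Let $N'=N\setminus(F_v\cup\{v\})$. The remaining edges at $z$ affect the view only through
\[
Y=\Big((A_{zu})_{u\in F_v\setminus\{z\}},\ \sum_{u\in N'}A_{zu}\Big).
\]
The edges not at $z$ are independent of $(t_z,Y)$. Let $P_t$ be the probability vector of $Y$ when $t_z=t$. The edge probabilities are $p_u(t)=p_u(0)+\rho\ell_ut$, with $0\le p_u(0)\le\rho$. Thus $P_t=\sum_ic_it^i$ is a polynomial with vector coefficients, and we may evaluate it at complex $t$.

Let $|t|\le n^\gamma$. Then $\rho|t|\le n^{-1/2}$ and $|p_u(t)|\le2Ln^{-1/2}$. The vector $P_t$ is the tensor product of two factors, one for each component of $Y$. The first has $\ell_1$ norm at most
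\[
\prod_{u\in F_v\setminus\{z\}}(1+2|p_u(t)|)\le e^{4L}.
\]
The second is the coefficient vector of $G(s)=\prod_{u\in N'}(1+p_u(t)(s-1))$. We use $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ and the fact that $p_u(0)\operatorname{Re}(s-1)\le0$ for $|s|=1$. On the unit circle these give
\[
|G(s)|\le\exp\Big(2\rho|t|\,\Big|\sum_{u\in N'}\ell_u\Big|+2\sum_{u\in N'}|p_u(t)|^2\Big)=O(1),
\]
because $|\sum_{u\in N'}\ell_u|\le L(|F_v|+2)=O(\sqrt n)$. Each of the at most $n$ coefficients of $G$ is therefore $O(1)$, and so $\|P_t\|_1=O(n)$ on the disk $|t|\le n^\gamma$.

Cauchy's estimate now gives $\|c_i\|_1=O(n^{1-\gamma i})$, uniformly in $i$. The moments of order less than $q$ agree, and $\bar t\le1$. Hence
\[
\Big\|\int P_t\,d\nu_0(t)-\int P_t\,d\nu_1(t)\Big\|_1\le\sum_{i\ge q}\|c_i\|_1=O(n^{1-\gamma q})=O(n^{-2}).
\]
This proves the claim, uniformly in $v$ and $\rho$.

\smallskip\noindent{\bf Conclusion.}
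Choose the scenario $i$ by a fair coin. By the claim, each core voter fails to predict $a_i$ with probability at least $1/2-o(1)$. The core contains at least a fraction $1-\beta$ of the voters. Discard the event, of probability $o(1)$, that $a_i$ does not win with margin $\eps$. Some remaining choice of ballots and hidden numbers has average surprise at least $(1-\beta)/2-o(1)\ge1/2-\beta$. Its network has at most $q+2$ blocks.
\end{proof}

\begin{corollary}[The threshold]\label{cor:threshold}
Fix $\delta\in(0,1)$ and a sequence $\rho_n\in(0,1]$. Consider two-candidate elections with margin $\eps$ and all connection probabilities in $[\delta\rho_n,\rho_n]$. Let ${\tt surp}_n(\eps)$ be the infimum, over perception rules, of the worst average surprise in these elections. Then
\[
\sup_{0<\eps<1}\ \limsup_{n\to\infty}\ {\tt surp}_n(\eps)=
\begin{cases}
0&\text{if }n\rho_n\ge n^{1/2-o(1)},\\
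1/2&\text{otherwise.}
\end{cases}
\]
\end{corollary}

\begin{proof}
In the first case, apply Corollary~\ref{cor:surprise} with $\delta/2$ and arbitrarily small $\eps'\le\eps$. In the second case, there is a $\gamma>0$ with $\rho_n\le n^{-1/2-\gamma}$ for infinitely many $n$. Theorem~\ref{thm:lower} then gives the lower bound, and a coin toss gives the upper bound.
\end{proof}

\subsection{Smaller Views}

\begin{theorem}[Both observations are needed]\label{thm:both}
Let $\rho=1$, and delete from the view either (a) the edges among friends or (b) the degrees of friends. For every $\eta>0$ there are infinitely many $n$ at which every perception rule has average surprise at least $1/6$ in some two-candidate election with margin $1/10$ on a $(1/3,\eta)$-mixing network.
\end{theorem}

\begin{proof}
{\bf Case (a).} Let $q\equiv1\pmod4$ be prime, and let $N=\{1,2,3\}\times\mathbb F_q$. We declare each pair of blocks $i,j$, including $i=j$, to be \emph{full} or \emph{half}. For a full pair, join $(i,x)$ to $(j,y)$ when $x\ne y$. For a half pair, join them when $x-y$ is a nonzero square.

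If all pairs are half, the adjacency matrix is the tensor product of the $3\times3$ all-ones matrix with the adjacency matrix of the Paley graph. This graph is $3(q-1)/2$-regular, and its other eigenvalues are $O(\sqrt q)$. By the expander mixing lemma, it is $(1/3,\eta)$-mixing for large $q$, and so is every graph containing it.

In the first election the full pairs are $11$, $22$ and $33$, and only block~1 votes for $a_2$. In the second the full pairs are $12$ and $33$, and only block~2 votes for $a_1$. The winners differ, and each receives two thirds of the votes. Both graphs are $2(q-1)$-regular. In both, a voter in block~1 votes for $a_2$ and has $q-1$ friends on each side. Her two views are identical, so in one of the elections every voter in block~1 is surprised with probability at least $1/2$.

\smallskip\noindent{\bf Case (b).} Voters independently receive a hidden type, $1$ or $2$. A voter of type $i$ votes for $a_i$ with probability $2/3$. Equal types are joined with probability $1/2$ and different types with probability $1$, so $W$ is $(1/3,\eta)$-mixing for large $n$. In scenario $i$, type $i$ has probability $2/3$. Then $a_i$ receives a share $5/9+o(1)$ with high probability.

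Consider a voter of type $i$ in scenario $i$. Each other voter is independently a friend of type~1 with probability $1/3$, and a friend of type~2 with probability $1/3$. The graph on her friends, with their ballots, therefore has the same distribution in both scenarios and is independent of her own ballot. For either ballot and either scenario $i$, she has type $i$ and casts that ballot with probability at least $2/9$. Her probabilities of failing to predict $a_i$ in scenario $i$ thus sum to at least $4/9$. As in Theorem~\ref{thm:lower}, some realization has margin $1/10$ and average surprise at least $2/9-o(1)>1/6$.
\end{proof}

\section{Discussion}

In a mixing network with degrees at least $n^{1/2-o(1)}$, most neighborhoods contain enough information to correct their own bias. When degrees are smaller by a power of $n$, almost half the voters can be surprised at a constant margin however they reason. Friendship networks in national elections are typically far sparser than $\sqrt n$, so the positive results are more relevant to smaller, closely connected electorates.

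Our results are asymptotic, assume that ballots and degrees are observed correctly, and have not been tested on data. Program~\eqref{eq:program} is easy to solve, but the constants in Theorem~\ref{thm:main} come from iterated regularity and are of tower type. The margin in Theorem~\ref{thm:lower} also shrinks rapidly with $\gamma$. We have determined the degree exponent needed to handle all constant margins. Determining the exponent needed for one prescribed margin remains open.

\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(2000)]{AFKS} N.~Alon, E.~Fischer, M.~Krivelevich and M.~Szegedy. Efficient testing of large graphs. \emph{Combinatorica} 20, 2000.
\bibitem[B\"oker et~al.(2023)]{BLHVM} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar and C.~Morris. Fine-grained expressivity of graph neural networks. \emph{NeurIPS}, 2023.
\bibitem[Chen and Sitter(1999)]{CS} J.~Chen and R.~R.~Sitter. A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. \emph{Statistica Sinica} 9, 1999.
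\bibitem[Dasgupta et~al.(2012)]{DKS} A.~Dasgupta, R.~Kumar and D.~Sivakumar. Social sampling. \emph{KDD}, 2012.
\bibitem[Deville and S\"arndal(1992)]{DS} J.-C.~Deville and C.-E.~S\"arndal. Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 1992.
\bibitem[Dey et~al.(2018)]{DKN} P.~Dey, P.~K.~Kothari and S.~Nath. Surprise in elections. arXiv:1801.10110, 2018.
\bibitem[Dippel et~al.(2024)]{DDNRV} J.~Dippel, M.~Dupr\'e la Tour, A.~Niu, S.~Roy and A.~Vetta. Eliminating majority illusion is easy. arXiv:2407.20187, 2024.
\bibitem[Frieze and Kannan(1999)]{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica} 19, 1999.
\bibitem[Han and Wang(2013)]{HW} P.~Han and L.~Wang. Estimation with missing data: beyond double robustness. \emph{Biometrika} 100, 2013.
\bibitem[Han et~al.(2022)]{HWT} X.~Han, Y.~X.~R.~Wang and X.~Tong. Individual-centered partial information in social networks. arXiv:2010.00729, version of April 2022.
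\bibitem[Kelly et~al.(1998)]{KMT} F.~P.~Kelly, A.~K.~Maulloo and D.~K.~H.~Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{Journal of the Operational Research Society} 49, 1998.
\bibitem[Lepski et~al.(1999)]{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 1999.
\bibitem[Lerman et~al.(2016)]{LYW} K.~Lerman, X.~Yan and X.-Z.~Wu. The ``majority illusion'' in social networks. \emph{PLoS ONE} 11, 2016.
\bibitem[Massand and Nath(2018)]{MN} S.~Massand and S.~Nath. Quantifying filter bubbles: analyzing surprise in elections. arXiv:1811.09458, 2018.
\bibitem[Nettasinghe and Krishnamurthy(2021)]{NK} B.~Nettasinghe and V.~Krishnamurthy. ``What do your friends think?'': efficient polling methods for networks using friendship paradox. \emph{IEEE Transactions on Knowledge and Data Engineering} 33, 2021.
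\bibitem[Venema-Los et~al.(2026)]{VCDG} M.~Venema-Los, Z.~Christoff, S.~Donderwinkel and D.~Grossi. Majority illusions in large random networks. arXiv:2607.22132, 2026.
\bibitem[Wu and Yang(2019)]{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 2019.
\end{thebibliography}

\end{document}
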